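# LONG-RUN QUANTILE OPTIMIZATION FOR COMMUNICATING MARKOV DECISION PROCESSES WITH CAUCHY-TYPE REWARDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal quantile of the long-run average reward in a finite communicating Markov decision process whose rewards need not have expectations. We assume only that the sample averages of each reward converge in distribution, which allows integrable and Cauchy rewards. Let $g(\alpha)$ be the optimal gain of the ordinary average-reward problem in which each reward is replaced by the $\alpha$-quantile of its limiting average. As the horizon grows, or the discount factor tends to one, the optimal $\alpha$-quantile over all policies converges to the $\alpha$-quantile of $\sum_i P_i\,g(\alpha_i)$. Here the $P_i$ are uniform stick-breaking weights and the $\alpha_i$ are independent uniform levels. An explicit policy, which knows the horizon or discount factor and adjusts its quantile level to the reward collected so far, approaches this value. The formula extends to adversarial environments with a state-independent value. We also prove an analogue for stable-type rewards of index in $(0,1)\cup(1,2)$ with a common skewness.

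**Key words.** quantile optimization, heavy tails, Markov decision processes, Markov–Krein transform, energy storage

**AMS subject classification.** 90C40, 93E20, 60F05, 60G52

## 1. Introduction.

The average-reward theory of Markov decision processes rests on the law of large numbers [15]. In a finite communicating process with bounded rewards, the best attainable long-run average is a constant, so all quantiles have the same optimal value as the expectation [4]. Heavy tails remove this foundation. The average of a million Cauchy rewards is as dispersed as one of them, and each quantile poses a different control problem. The case arises in practice: Kim and Powell [11] model hourly electricity prices as a trailing median plus an approximately Cauchy residual.

In [10], Kim and Powell propose optimizing a quantile of the one-period profit. They then search historical data for the quantile level, or risk appetite, that would have given the best cumulative profit. This leaves open the question behind their proposal. If the objective is a quantile of the *cumulative* profit, can one-period quantiles produce an optimal policy? If so, which level should be used, and what is the optimal value?

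Earlier work gives partial answers. For a fixed horizon, quantile-optimal policies can be computed numerically by dynamic programming on an enlarged state space ([5], [12]). For a diffusion with controlled variance, McNamara [13] solved the target problem: play boldly when behind and timidly when ahead. For stable laws, limit theorems under sublinear expectation ([1], [6], [7]) describe controlled sums, without a state process, through viscosity solutions of nonlinear integro-differential equations. They do not give the optimal quantile or policy in closed form, and we know of no earlier result that does so when both the location and the scale of Cauchy rewards are controlled.

Our main contribution is such a solution. Consider a finite communicating process in which the sample averages of each reward converge in distribution, necessarily to a constant or a Cauchy law. Replace each reward by the $\alpha$-quantile of that limit, and let $g(\alpha)$ be the optimal gain of the resulting ordinary problem. We show that $g(\alpha)$ is the best limiting $\alpha$-quantile of a stationary policy. Over all policies, however,

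$$\lim_{T\to\infty}\ \sup_\pi\ Q_\alpha\Big[\frac1T\sum_{t<T}C_t\Big]=Q_\alpha\Big[\sum_{i\ge1}P_i\,g(\alpha_i)\Big]. \tag{1.1}$$

Here $C_t$ is the reward in period $t$, the $P_i$ are the pieces of a unit stick broken repeatedly at uniform points, and the $\alpha_i$ are independent and uniform on $(0,1)$. The policy that approaches (1.1) fixes a target and repeatedly solves the ordinary problem at the level where $g$ equals the reward rate still needed. Thus one-period quantiles are the right building block for Cauchy rewards, but their level must respond to realized profit. Unless one stationary policy is optimal at all levels, every stationary policy is strictly suboptimal at every $\alpha$.

The random series in (1.1) is the mean of a Dirichlet process [18]. Its law, known as a Markov–Krein transform, was computed in [3]; see also [9]. The same weights describe the convex minorant of a Cauchy process ([2], [14]). Our new observation is that the Markov–Krein identity is the Bellman equation of the quantile problem.

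In §2, we derive this equation. In §3, we prove (1.1), together with its discounted and adversarial versions. In §4, we apply it to electricity storage with trades committed in advance. In §5, we treat other tail indices under a common skewness, and §6 concludes.

## 2. Computing the Distribution of a Stick-Breaking Average.

For $0<\alpha<1$, write $Q_\alpha X=\inf\{b:\mathbb P[X\le b]\ge\alpha\}$. Let $Z,Z_1,Z_2,\dots$ be standard Cauchy and let $U,U_1,U_2,\dots$ be uniform on $(0,1)$, all independent. Put $z_\alpha=Q_\alpha Z$. Given a nondecreasing Lipschitz function $h:\mathbb R\to\mathbb R$, define $Y=h(Z)$ and

$$P_i=U_i\prod_{j<i}(1-U_j),\qquad W=\sum_{i\ge1}P_i\,h(Z_i). \tag{2.1}$$

The $P_i$ sum to one and decay exponentially, and $\mathbb E\log(1+|Y|)<\infty$. Hence the series converges absolutely almost surely. Conditioning on the weights shows that $\bar Z=\sum_iP_iZ_i$ is standard Cauchy. Splitting off the first term gives

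$$W\overset d=UY+(1-U)W', \tag{2.2}$$

where $W'$ is an independent copy of $W$.

Taking $U$ near one in (2.2) shows that the support of $W$ is the closure of the interval $h(\mathbb R)$. Consequently,

$$\mathbb P[W\le Q_\alpha W-b]<\alpha<\mathbb P[W\le Q_\alpha W+b]\qquad\text{for all } b>0. \tag{2.3}$$

Let $\psi$ be the characteristic function of $W$, and let $\mathcal C_0$ denote the continuous functions that vanish at infinity. The density (2.5) below is due to Cifarelli and Regazzini [3]. We include a proof because we need the companion identity (2.6).

**Theorem 2.1.** *Assume that $h(z')-h(z)\ge\sigma_0(z'-z)$ for all $z'>z$ and some $\sigma_0>0$. Then $\psi$ is integrable, so that*

$$f(r)=\frac1{2\pi}\int e^{-i\lambda r}\psi(\lambda)\,d\lambda,\qquad \tilde f(r)=\frac1{2\pi}\int e^{-i\lambda r}\,i\operatorname{sgn}(\lambda)\psi(\lambda)\,d\lambda \tag{2.4}$$

*are real functions in $\mathcal C_0$. The density of $W$ is*

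$$f(r)=\frac1\pi\sin\big(\pi\,\mathbb P[Y>r]\big)\,e^{-\mathbb E\log|r-Y|}. \tag{2.5}$$

*Moreover,*

$$\tilde f(r)=h^{-1}(r)\,f(r), \tag{2.6}$$

*and $r\mapsto rf(r)$ belongs to $\mathcal C_0$.*

**Proof:** The variable $Y$ has a bounded density, so its characteristic function $\chi$ is square integrable. Conditioning on the weights gives $|\psi(\lambda)|\le\mathbb E|\chi(P_1\lambda)\chi(P_2\lambda)|$. By the Cauchy–Schwarz inequality,

$$\int|\psi|\le\mathbb E\big[(P_1P_2)^{-1/2}\big]\int|\chi|^2=2\pi\int|\chi|^2<\infty. \tag{2.7}$$

For $\operatorname{Im}\zeta>0$, let $\Gamma(\zeta)=\mathbb E(\zeta-W)^{-1}$. If $a$ and $b$ lie in the upper half-plane, then $\int_0^1(ua+(1-u)b)^{-2}du=1/(ab)$. Therefore (2.2) gives

$$\Gamma'(\zeta)=-\mathbb E(\zeta-W)^{-2}=-\Gamma(\zeta)\,\mathbb E(\zeta-Y)^{-1}.$$

It follows that $\Gamma(\zeta)\exp\mathbb E\log(\zeta-Y)$ is constant. Letting $\zeta\to i\infty$ along the imaginary axis shows, by dominated convergence, that the constant is one. This is the Markov–Krein identity

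$$\Gamma(\zeta)=\exp\big(-\mathbb E\log(\zeta-Y)\big).$$

We now take $\zeta=r+i\epsilon$ and let $\epsilon\downarrow0$. On the left,

$$\Gamma(\zeta)=-i\int_{-\infty}^0e^{-i\lambda\zeta}\psi(\lambda)\,d\lambda\longrightarrow\pi\big(\tilde f(r)-if(r)\big).$$

On the right, $\mathbb E\log(\zeta-Y)$ tends to $\mathbb E\log|r-Y|+i\pi\mathbb P[Y>r]$, which is finite because $Y$ has a bounded density. Comparing real and imaginary parts gives (2.5) and

$$\tilde f(r)/f(r)=\cot\big(\pi\,\mathbb P[Y>r]\big).$$

With $z=h^{-1}(r)$, we have $\pi\mathbb P[Y>r]=\pi/2-\arctan z$, whose cotangent is $z$. This proves (2.6). Finally, $|r|=|h(z)|$ is at most a constant times $1+|z|$, so $|rf(r)|$ is at most a constant times $f(r)+|\tilde f(r)|$. □

To see the connection with control, suppose that $h(z)=\max_x\{\mu(x)+z\sigma(x)\}$. Then (2.6) says that

$$rf(r)=\max_x\{\mu(x)f(r)+\sigma(x)\tilde f(r)\}.$$

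This is the Bellman equation for the probability of reaching the rate $r$ when action $x$ yields Cauchy rewards with location $\mu(x)$ and scale $\sigma(x)$. The next section makes the connection rigorous.

## 3. Optimizing the Quantile of the Long-Run Reward.

### 3.1. Model and Assumptions.

In period $t=0,1,\dots$, we observe a state $S_t$, choose an action $x_t$, and receive a reward $C_t$. States and actions lie in Borel spaces. Given the past, the joint law of $(C_t,S_{t+1})$ depends only on $(S_t,x_t)$. The reward and the next state may be dependent. Policies may be randomized and may use the whole history, including past rewards.

The objective is a quantile of $J=\sum_tw_tC_t$, where either

$$w_t=\frac1T\mathbf 1_{\{t<T\}}\qquad\text{or}\qquad w_t=(1-\beta)\beta^t.$$

The limit $w_0\to0$ thus means $T\to\infty$ or $\beta\uparrow1$. Policies may depend on $T$ or $\beta$. Let $\phi_{s,x}$ be the characteristic function of the reward at $(s,x)$. We make two assumptions.

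**(A1)** There are bounded measurable functions $\mu$ and $\sigma\ge0$ such that, uniformly in $(s,x)$,

$$\phi_{s,x}(\lambda)=1+i\mu(s,x)\lambda-\sigma(s,x)|\lambda|+o(|\lambda|)\qquad(\lambda\to0).$$

Write $\mu_t=\mu(S_t,x_t)$ and $\sigma_t=\sigma(S_t,x_t)$. The *$z$-problem* is the ordinary expected-value problem with the bounded reward $\mu_t+z\sigma_t$.

**(A2)** For each $z$ there is a number $h(z)$ such that, for every $\epsilon>0$ and all large $n$, the quantity $\frac1n\mathbb E\sum_{t<n}(\mu_t+z\sigma_t)$ is

- (a) at most $h(z)+\epsilon$ for every policy and every initial state, and
- (b) at least $h(z)-\epsilon$ for some policy and every initial state.

Fix $M$ such that $|\mu|\le M$, $\sigma\le M$, and $|\phi_{s,x}(\lambda)-1|\le M|\lambda|$ for all $s,x,\lambda$. Then $|h(z)|\le M(1+|z|)$, and the difference quotients of $h$ lie in $[\inf\sigma,M]$.

We use the following standard facts about finite communicating processes [15, Chapters 8–9]. Let $\mathcal N$ be the polytope of stationary state-action frequencies. For any deterministic reward function, the optimal gain is the maximum of its average over $\mathcal N$. The optimality equation has a solution, and the optimal $n$-period reward is $n$ times the gain plus $O(1)$. Each vertex of $\mathcal N$ is generated by a stationary policy with a single recurrent class.

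**Proposition 3.1.** *Assume that the process is finite and communicating, and that for each $(s,x)$ the average of $n$ independent copies of the reward converges in distribution. Then that limit is $\mu(s,x)+\sigma(s,x)Z$ for some $\mu$ and $\sigma\ge0$. Assumptions (A1) and (A2) hold, with*

$$h(z)=\max_{\nu\in\mathcal N}\sum_{s,x}\nu(s,x)\big(\mu(s,x)+z\sigma(s,x)\big). \tag{3.1}$$

**Proof:** Fix $(s,x)$. The functions $\phi(\lambda/n)^n$ converge locally uniformly to a characteristic function. Hence $n\log\phi(\lambda/n)$ converges uniformly on some $[0,\lambda_0]$ to a continuous function $L$. Replacing $n$ by $kn$ gives $L(\lambda)=kL(\lambda/k)$ for every positive integer $k$. Thus $L(\lambda)=(i\mu-\sigma)\lambda$ with $\sigma\ge0$.

Every small positive number has the form $\lambda/n$ with $\lambda\in[\lambda_0/2,\lambda_0]$. This gives the expansion in (A1) from the right, and conjugation gives it from the left. The expansion identifies the limit law. The facts above give (A2) and (3.1). □

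The function $g$ in the introduction is $g(\alpha)=h(z_\alpha)$.

### 3.2. The Optimal Quantile.

We first describe the policy when $\inf\sigma>0$. Given a target $y$, define the remaining weight and the *required rate* by

$$\tau_t=\sum_{j\ge t}w_j,\qquad r_t=\frac1{\tau_t}\Big(y-\sum_{j<t}w_jC_j\Big).$$

Tracking this rate requires storing one number, since $r_{t+1}=r_t+(w_t/\tau_{t+1})(r_t-C_t)$.

Fix an integer $m$ and the grid $\{j/m:|j|\le m^2\}$. Choose $n$ so that (A2) holds with $\epsilon=1/m$ at every grid point. The policy $\pi^{y,m}$ acts as follows at times $t=0,n,2n,\dots$.

1. Find the grid point $z'$ nearest to the solution $z$ of $h(z)=r_t$.
2. For the next $n$ periods, follow the policy given by (A2)(b) for the $z'$-problem.

**Theorem 3.2.** *Assume (A1) and (A2), and let $W$ be given by (2.1). Then for every $\alpha\in(0,1)$ and every initial state,*

$$\lim_{w_0\to0}\ \sup_\pi Q_\alpha J=Q_\alpha W. \tag{3.2}$$

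*More precisely, fix $\epsilon>0$. For all sufficiently small $w_0$, all $y$, and all initial states,*

$$\mathbb P[J>y+\epsilon]\le\mathbb P[W>y]+\epsilon\quad\text{under every policy,} \tag{3.3}$$

$$\mathbb P[J>y-\epsilon]\ge\mathbb P[W>y]-\epsilon\quad\text{under some policy.} \tag{3.4}$$

*If $\inf\sigma>0$, the policy in (3.4) is $\pi^{y,m}$, for an $m$ depending only on $\epsilon$ and the model. Otherwise, it is the same rule with target $y-\epsilon/3$, applied to the rewards $C_t+(\epsilon^2/9)Z_t'$, where the $Z_t'$ are simulated independent standard Cauchy variables.*

The proof uses two lemmas. Consider a block $B$ of consecutive periods starting at time $t$. Let $\mathbb E_t$ denote expectation given the history before $x_t$ is chosen, and put

$$d=\sum_{j\in B}w_j,\qquad\Delta=\sum_{j\in B}w_jC_j,\qquad(\bar\mu,\bar\sigma)=\frac1d\,\mathbb E_t\sum_{j\in B}w_j(\mu_j,\sigma_j).$$

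**Lemma 3.3.** *Under (A1), there is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for every policy and block,*

$$\mathbb E_t|e^{i\lambda\Delta}-1|\le\sqrt{2Md|\lambda|},\qquad\mathbb P[|\Delta|\ge b]\le\frac{2Md}b, \tag{3.5}$$

$$\big|\mathbb E_te^{i\lambda\Delta}-1-d\,(i\bar\mu\lambda-\bar\sigma|\lambda|)\big|\le d|\lambda|\,\omega(d|\lambda|). \tag{3.6}$$

**Proof:** First let $B$ be finite, and let $\Delta_j$ be the part of $\Delta$ collected before period $j$. Telescoping and conditioning give

$$\mathbb E_te^{i\lambda\Delta}-1=\sum_{j\in B}\mathbb E_t\Big[e^{i\lambda\Delta_j}\big(\phi_{S_j,x_j}(w_j\lambda)-1\big)\Big]. \tag{3.7}$$

The modulus of this sum is at most $Md|\lambda|$. The first bound in (3.5) follows from $|e^{iu}-1|^2=2\operatorname{Re}(1-e^{iu})$. The second follows from the truncation inequality

$$\mathbb P[|\Delta|\ge b]\le\frac b2\int_{-2/b}^{2/b}\big(1-\mathbb Ee^{i\lambda\Delta}\big)\,d\lambda.$$

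The first bound also applies to each $\Delta_j$. Replacing $e^{i\lambda\Delta_j}$ by one in (3.7) therefore costs at most $Md|\lambda|\min\{2,\sqrt{2Md|\lambda|}\}$. Expanding $\phi$ by (A1) costs at most $d|\lambda|\omega_0(d|\lambda|)$. Here $\omega_0(v)\le3M$ is the supremum, over $(s,x)$ and $0<|\lambda|\le v$, of the absolute remainder in (A1) divided by $|\lambda|$. This proves (3.6).

Applied to single periods, (3.5) and the Borel–Cantelli lemma show that the discounted series converges absolutely almost surely. Infinite blocks follow by passing to the limit. □

Write $V(r)=\mathbb P[W>r]$. The next lemma shows that the drift of $V(r_t)$ is governed by performance in the $z$-problem.

**Lemma 3.4.** *Assume (A1), (A2) and $\inf\sigma>0$, and fix $\tau_{\min}>0$. For a block $\{t,\dots,t+n-1\}$ with $\tau_{t+n}\ge\tau_{\min}$, put $z=h^{-1}(r_t)$. Then, as $d\to0$,*

$$\mathbb E_tV(r_{t+n})-V(r_t)=\frac d{\tau_t}\,f(r_t)\big[\bar\mu+z\bar\sigma-h(z)\big]+o(d), \tag{3.8}$$

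*uniformly over targets, policies, histories and blocks.*

**Proof:** Write $r=r_t$, $\tau=\tau_t$, $\tau'=\tau-d$, and $a=\tau r/\tau'$. Then $r_{t+n}=a-\Delta/\tau'$. By (2.4),

$$V(a-\Delta/\tau')-V(a)=\frac1{2\pi}\int e^{-i\lambda a}\,\frac{e^{i\lambda\Delta/\tau'}-1}{i\lambda}\,\psi(\lambda)\,d\lambda.$$

The first bound in (3.5) justifies taking $\mathbb E_t$ inside the integral. By (3.6), the result is

$$\frac d{\tau'}\big[\bar\mu f(a)+\bar\sigma\tilde f(a)\big],$$

with an error of at most $(d/\tau_{\min})\int\omega(d|\lambda|/\tau_{\min})|\psi(\lambda)|\,d\lambda$. This error is $o(d)$ by dominated convergence. Also, with $F(r)=rf(r)$,

$$V(a)-V(r)=-\int_{\tau'}^{\tau}F(\tau r/s)\,\frac{ds}s.$$

Every $G\in\mathcal C_0$ satisfies $\sup_r|G(cr)-G(r)|\to0$ as $c\to1$. Applying this to $f$, $\tilde f$ and $F$ shows that the left side of (3.8) is

$$\frac d\tau\big[\bar\mu f(r)+\bar\sigma\tilde f(r)-rf(r)\big]+o(d).$$

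Now substitute $\tilde f(r)=zf(r)$ from (2.6), and $r=h(z)$. □

**Proof of Theorem 3.2:** In Steps 1 and 2 we assume $\inf\sigma>0$.

*Step 1: bounding the drift.* Fix $m$, and hence $n$. Within a block of $n$ periods with positive weights, $w_j/d\to1/n$ uniformly as $w_0\to0$. Write $\ell(z)=\bar\mu+z\bar\sigma-h(z)$, which is $2M$-Lipschitz in $z$.

If $|z|\le m$, then (A2)(a) at the nearest grid point gives $\ell(z)\le(2M+1)/m+o(1)$ under every policy. Under $\pi^{y,m}$, (A2)(b) also gives $\ell(z)\ge-(2M+1)/m-o(1)$. If $|z|>m$, then with $r=h(z)$,

$$|f(r)\ell(z)|\le2M(1+|z|)f(r)=2M\big(f(r)+|\tilde f(r)|\big).$$

Define

$$\epsilon_m=\frac{2M+1}m\,\|f\|_\infty+2M\sup_{|z|>m}\big(f+|\tilde f|\big)(h(z)).$$

By Theorem 2.1, $\epsilon_m\to0$.

Fix $\eta\in(0,1)$, and let $t^*$ be the first multiple of $n$ with $\tau_{t^*}\le\eta$. For small $w_0$, we have $\tau_{t^*}\ge\eta/2$. The blocks before $t^*$ have total weight at most one, so summing (3.8) gives

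$$\mathbb EV(r_{t^*})\le V(y)+\epsilon_m/\eta+o(1)\quad\text{under every policy,} \tag{3.9}$$

$$\mathbb EV(r_{t^*})\ge V(y)-\epsilon_m/\eta-o(1)\quad\text{under }\pi^{y,m}. \tag{3.10}$$

*Step 2: the end of the horizon.* Let $\Delta^*=\sum_{j\ge t^*}w_jC_j$, so that $J-y=\Delta^*-\tau_{t^*}r_{t^*}$. By (3.5), $\mathbb P[|\Delta^*|\ge\epsilon/2]\le4M\eta/\epsilon$. Put $\gamma=\mathbb P[|W|\ge\epsilon/(2\eta)]$, and choose $\eta$ so small that $\gamma+4M\eta/\epsilon\le\epsilon/2$.

Suppose that $|\Delta^*|<\epsilon/2$. If $J>y+\epsilon$, then $r_{t^*}<-\epsilon/(2\eta)$, so $V(r_{t^*})\ge1-\gamma$. If $J\le y-\epsilon$, then $r_{t^*}>\epsilon/(2\eta)$, so $V(r_{t^*})\le\gamma$. Hence

$$\mathbb P[J>y+\epsilon]-\frac\epsilon2\le\mathbb EV(r_{t^*})\le\mathbb P[J>y-\epsilon]+\frac\epsilon2.$$

Choose $m$ with $\epsilon_m/\eta<\epsilon/2$. Then (3.9) and (3.10) give (3.3) and (3.4).

*Step 3: vanishing scales.* Put $\epsilon'=\epsilon/3$ and $\delta=\epsilon'^2$. Add $\delta Z_t'$ to each reward, and record the past values of $Z'$ in the history. The assumptions then hold with $\sigma+\delta$ and $h(z)+\delta z$.

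The new objective $J^\delta$ and the new limit $W^\delta=W+\delta\bar Z$ differ from $J$ and $W$ by Cauchy variables of scale $\delta$. Each difference exceeds $\epsilon'$ in absolute value with probability at most $\epsilon'$. Steps 1 and 2, applied with $\epsilon'$, give

$$\mathbb P[J>y+3\epsilon']\le\mathbb P[J^\delta>y+2\epsilon']+\epsilon'\le\mathbb P[W^\delta>y+\epsilon']+2\epsilon'\le V(y)+3\epsilon'.$$

Under the policy with target $y-\epsilon'$, they give

$$\mathbb P[J>y-3\epsilon']\ge\mathbb P[J^\delta>y-2\epsilon']-\epsilon'\ge\mathbb P[W^\delta>y-\epsilon']-2\epsilon'\ge V(y)-3\epsilon'.$$

*Step 4: quantiles.* Let $q=Q_\alpha W$ and $b>0$. By (2.3), there is $\epsilon\in(0,b)$ with

$$V(q+b)+\epsilon<1-\alpha<V(q-b)-\epsilon.$$

For small $w_0$, (3.3) at $y=q+b$ gives $Q_\alpha J\le q+2b$ under every policy. The policy in (3.4) for $y=q-b$ has $Q_\alpha J\ge q-2b$. This proves (3.2). □

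Suppose there is one state and the rewards are exactly $\mu(x)+\sigma(x)Z$. Then we may take $n=1$, and each step maximizes a one-period quantile, which is the type of problem studied in [10]. For positive scales, and apart from the grid, this amounts to maximizing the one-period probability of exceeding $r_t$, which is Roy's safety-first rule [16]. In this case the upper bound holds for every horizon.

**Corollary 3.5.** *With one state and rewards $\mu(x)+\sigma(x)Z$, where $\mu$ and $\sigma\ge0$ are bounded, every policy satisfies*

$$\mathbb P\Big[\frac1T\sum_{t<T}C_t>y\Big]\le\mathbb P[W>y]\qquad\text{for all } T \text{ and } y.$$

**Proof:** Each reward has the same law as the average of $k$ independent copies of itself. A $T$-period policy can therefore be reproduced by a $kT$-period policy with the same law of $J$. Apply (3.3) with $k$ large, and let $\epsilon\downarrow0$. □

### 3.3. Adversarial Environments.

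The proof never uses convexity of $h$, so it also covers environments that change adversarially. Suppose that nature chooses an action in each period, simultaneously with ours and with knowledge of the past. Its action may affect both the reward and the transition.

Impose (A1) uniformly over both actions. In (A2), require that some strategy of nature enforces (a) against every policy, and that some policy enforces (b) against every strategy of nature. For example, this version of (A2) holds with one state and finitely many actions, where $h(z)$ is the value of the matrix game $\mu+z\sigma$.

**Theorem 3.6.** *Under these assumptions, with $\pi'$ ranging over nature's strategies,*

$$\lim_{w_0\to0}\sup_\pi\inf_{\pi'}Q_\alpha J=\lim_{w_0\to0}\inf_{\pi'}\sup_\pi Q_\alpha J=Q_\alpha W.$$

**Proof:** Playing our policy for one value of $z$ against nature's strategy for another shows that the difference quotients of $h$ still lie in $[\inf\sigma,M]$. Lemmas 3.3 and 3.4 therefore hold for any pair of strategies.

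When $\inf\sigma>0$, the policy $\pi^{y,m}$ enforces (3.10) against every $\pi'$. Nature enforces (3.9) against every $\pi$ by selecting the same grid point in each block and using its strategy from (A2)(a). Steps 2–4 are unchanged, with each player simulating the perturbation needed for its own bound. □

### 3.4. The Gain over Stationary Policies.

We return to a single decision maker.

**Theorem 3.7.** *Under the assumptions of Proposition 3.1, every stationary policy satisfies $\limsup_{w_0\to0}Q_\alpha J\le h(z_\alpha)$, and some stationary policy has $Q_\alpha J\to h(z_\alpha)$. If $h$ is not affine, then*

$$Q_\alpha W>h(z_\alpha)\qquad\text{for every }\alpha\in(0,1).$$

**Proof:** Under a stationary policy, the state enters a recurrent class after finitely many periods, whose contribution to $J$ vanishes. Let $\mu^\circ$ and $\sigma^\circ$ be the stationary averages of $\mu$ and $\sigma$ on that class. Theorem 3.2, applied to the uncontrolled chain, shows that conditionally on the class, $J$ converges in law to $\mu^\circ+\sigma^\circ Z$. Every class satisfies $\mu^\circ+\sigma^\circ z_\alpha\le h(z_\alpha)$, which gives the upper bound. A maximizing vertex in (3.1) attains it.

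Now suppose that the convex function $h$ is not affine. The $Z_i$ are almost surely dense, so Jensen's inequality is strict: $W>h(\bar Z)$. Hence, up to a null set,

$$\{W\le h(z_\alpha)\}\subseteq\{\bar Z<z_\alpha\}.$$

Let $L$ be a supporting line of $h$ at $z_\alpha$, and put $R=\sum_{i\ge2}P_i(h-L)(Z_i)$. Then $R>0$ almost surely, and $W\ge L(\bar Z)+R$. Conditionally on all variables except $Z_1$, the value of $R$ is fixed and $\bar Z$ has a positive density. With positive probability, therefore, $\bar Z<z_\alpha$ and $L(\bar Z)+R>h(z_\alpha)$. It follows that $\mathbb P[W\le h(z_\alpha)]<\alpha$. □

By (3.1), $h$ is affine exactly when one stationary policy solves every $z$-problem. In all other cases the target $Q_\alpha W$ exceeds $h(z_\alpha)$, so the required-rate policy *starts* at a level higher than $\alpha$.

### 3.5. A Two-Action Problem.

Consider one state and two actions with scales $0<\sigma_-<\sigma_+$. Their lines $\mu_\pm+z\sigma_\pm$ cross at a point $(z^\circ,r^\circ)$. Either action, used alone, exceeds the rate $r^\circ$ with limiting probability $a=\mathbb P[Z>z^\circ]$. We claim that the optimal limiting probability is

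$$V(r^\circ)=\frac{1-(\sigma_-/\sigma_+)^a}{1-\sigma_-/\sigma_+}. \tag{3.11}$$

By (2.6), $\tilde f(r)-z^\circ f(r)=(r-r^\circ)f(r)/\sigma_\pm$ for $\pm(r-r^\circ)>0$. The bounded convergence of the sine integral in (2.4) gives the principal values

$$\mathrm{p.v.}\!\int\frac{\tilde f(r)}{r-r^\circ}\,dr=\pi f(r^\circ),\qquad\mathrm{p.v.}\!\int\frac{f(r)}{r-r^\circ}\,dr=-\pi\tilde f(r^\circ)=-\pi z^\circ f(r^\circ).$$

Therefore

$$\frac{V(r^\circ)}{\sigma_+}+\frac{1-V(r^\circ)}{\sigma_-}=\pi\big(1+(z^\circ)^2\big)f(r^\circ)=\sigma_+^{-a}\sigma_-^{a-1}.$$

The last equality comes from comparing (2.5) with the same formula for $h(z)=z$, which gives the Cauchy density. Solving yields (3.11).

For two symmetric Cauchy gambles with scales 1 and 9, every stationary policy finishes ahead with probability $1/2$. The optimal limiting probability is $3/4$.

## 4. Operating Storage under Cauchy Prices.

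### 4.1. Model.

As in [10], a device holds $R_t\in\{0,\dots,R^{\max}\}$ units, with $R^{\max}\ge1$, and has round-trip efficiency $\rho$. A decision $x_t\in\{-1,0,1\}$ moves the level to $R_t+x_t$, subject to the capacity limits. Following the decomposition in [11], let the price be

$$p_t=\bar p(I_t)+b(I_t)\xi_t.$$

Here $I_t$ is an observed, exogenous, finite irreducible Markov chain of market regimes, and $b>0$. The residual $\xi_t$ is standard Cauchy given the past, and it may influence $I_{t+1}$. Selling earns $p_t$ and buying costs $p_t/\rho$.

We assume that $x_t$ is committed before $\xi_t$ is revealed. This differs from [10], where the trader sees the current price. That model falls outside (A1).

### 4.2. A Quantile-Optimal Trading Policy.

**Proposition 4.1.** *Theorem 3.2 applies to this model. The function $h(z)$ is the optimal expected average profit when selling earns $\bar p(I_t)+zb(I_t)$ and buying costs $(\bar p(I_t)-zb(I_t))/\rho$. The optimal limiting $\alpha$-quantile is positive for every $\alpha$. For all sufficiently small $\alpha$, no stationary policy has a positive limiting $\alpha$-quantile.*

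**Proof:** Any state $(R,I)$ can be reached by moving the storage to $R$ and holding until the regime is $I$. The process is therefore communicating. The scales of selling, holding and buying are $b$, $0$ and $b/\rho$, so Proposition 3.1 gives the stated $h$.

Holding shows that $h\ge0$. For very negative $z$, every trade has a negative reward, so $h(z)=0$ and Theorem 3.7 gives the last claim. For large $z$, every trade has a positive reward, so $h(z)>0$. Some $Z_i$ is that large almost surely, and hence $W>0$. □

The trader thus solves an ordinary storage problem in which each trade carries a fee or a bonus proportional to its price scale. The fee rises when profit runs ahead of the target, and it turns into a bonus when profit falls far behind. Like any policy for a pure quantile objective, this one places no value on limiting losses below the quantile.

## 5. Other Tail Indices.

In this section, $Z,Z_1,Z_2,\dots$ are independent copies of a nondegenerate strictly stable variable of index $\kappa\in(0,1)\cup(1,2)$. Write $\mathbb Ee^{i\lambda Z}=e^{-\Psi(\lambda)}$. Assume that the process is finite and communicating, and that

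$$\phi_{s,x}(\lambda)=1+i\mu(s,x)\lambda-c(s,x)\Psi(\lambda)+o(|\lambda|^\kappa), \tag{5.1}$$

where $c\ge0$, and $\mu=0$ when $\kappa<1$. The tail weights may vary with the state and action, but the index and skewness are common.

Let $g^*$ be the optimal gain for the reward $\mu$, and let $\mathcal N^*$ be the face of $\mathcal N$ that attains it. Let $c_-$ and $c_+$ be the minimum and maximum of $\sum\nu(s,x)c(s,x)$ over $\mathcal N^*$. Define

$$h(z)=\begin{cases}c_+^{1/\kappa}z,&z\ge0,\\ c_-^{1/\kappa}z,&z<0,\end{cases}\qquad W=\sum_{i\ge1}P_i^{1/\kappa}h(Z_i).$$

**Theorem 5.1.** *For a finite communicating process satisfying (5.1), and every $\alpha\in(0,1)$,*

$$\sup_\pi Q_\alpha\sum_{t<T}C_t=g^*T+T^{1/\kappa}Q_\alpha W+o(T^{1/\kappa}).$$

We first replace Theorem 2.1. The argument is a Wiener–Hopf factorization of the kind used for oscillating random walks [8]. Let $\psi$ and $\chi$ again be the characteristic functions of $W$ and $h(Z)$, and write $c^*(r)=c_\pm$ for $\pm r>0$, with $c^*(0)=c_+$.

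**Lemma 5.2.** *If $c_->0$, then*

$$A(r)=-\frac1{2\pi}\int e^{-i\lambda r}\,\frac{\Psi(\lambda)}{i\lambda}\,\psi(\lambda)\,d\lambda$$

*belongs to $\mathcal C_0$, and $W$ has a density $f$ with $rf(r)=\kappa c^*(r)A(r)$ almost everywhere.*

**Proof:** Stable densities are bounded and unimodal [17]. Hence $h(Z)$ has a density of bounded variation, and $\chi(\lambda)=O(1/|\lambda|)$. As in (2.7), and because $\kappa<2$,

$$\int|\lambda|^{\kappa-1}|\psi(\lambda)|\,d\lambda\le2\pi\int|\lambda|^{\kappa-1}|\chi(\lambda)|^2\,d\lambda<\infty. \tag{5.2}$$

Thus $A\in\mathcal C_0$. Conditioning on everything except $Z_1$ shows that $W$ has a density.

Fix $\lambda$. Splitting off the first term of $W$ gives

$$t\,\psi(t^{1/\kappa}\lambda)=\int_0^t\chi(s^{1/\kappa}\lambda)\,\psi\big((t-s)^{1/\kappa}\lambda\big)\,ds.$$

Let $\Phi(q,\lambda)=\int_0^\infty e^{-qt}\psi(t^{1/\kappa}\lambda)\,dt$. Taking Laplace transforms gives $-\partial_q\Phi=\Phi\int_0^\infty e^{-qt}\chi(t^{1/\kappa}\lambda)\,dt$. Since $q\Phi\to1$ as $q\to\infty$,

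$$q\Phi=\exp\int_0^\infty e^{-qt}\big(\chi(t^{1/\kappa}\lambda)-1\big)\frac{dt}t=\exp\big(L_+(q/c_+)+L_-(q/c_-)\big),$$

where

$$L_\pm(q)=\int_0^\infty e^{-qt}\,\mathbb E\big[e^{i\lambda t^{1/\kappa}Z}-1;\ \pm Z>0\big]\frac{dt}t.$$

These integrals converge at zero because $Z$ has a fractional moment. If $c_-$ is replaced by $c_+$, then $W$ has the law of $c_+^{1/\kappa}Z$, and $\Phi$ becomes $1/(q+c_+\Psi)$. Dividing the two formulas gives

$$(q+c_+\Psi)\,\Phi=\exp\big(L_-(q/c_-)-L_-(q/c_+)\big). \tag{5.3}$$

The function $(e^{-qt/c_-}-e^{-qt/c_+})/t$ is integrable. Hence the exponent in (5.3), as a function of $\lambda$, is the Fourier transform of a finite signed measure on $(-\infty,0]$. By its power series, so is the exponential.

Let $\vartheta(r)=\int e^{i\lambda r}\hat\vartheta(\lambda)\,d\lambda$ be smooth with compact support in $(0,\infty)$. Integrating (5.3) against $\hat\vartheta$ gives zero for every $q>0$. By uniqueness of Laplace transforms,

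$$\mathbb E\,\vartheta(t^{1/\kappa}W)=-c_+\int_0^t\!\int\hat\vartheta(\lambda)\Psi(\lambda)\psi(s^{1/\kappa}\lambda)\,d\lambda\,ds.$$

Differentiating at $t=1$ gives $\int\vartheta'(r)\,[rf(r)-\kappa c_+A(r)]\,dr=0$. The bracket is therefore almost everywhere constant on $(0,\infty)$. The constant is zero, because $A$ vanishes at infinity and $f$ is integrable. The negative half-line is treated symmetrically. □

**Proof of Theorem 5.1:** First assume $c_->0$. By Lemma 5.2, $A\ge0$ on $(0,\infty)$ and $A\le0$ on $(-\infty,0)$. Hence $A(0)=0$, and $c^*A=\max\{c_-A,c_+A\}$ belongs to $\mathcal C_0$.

Fix $y$, and put

$$J=T^{-1/\kappa}\sum_{t<T}(C_t-\mu_t),\qquad\tau_t=1-\frac tT,\qquad r_t=\tau_t^{-1/\kappa}\Big(y-T^{-1/\kappa}\sum_{j<t}(C_j-\mu_j)\Big).$$

The centered rewards have characteristic functions $1-c\Psi(\lambda)+o(|\lambda|^\kappa)$. For a block of length $n$, let $d=n/T$, let $\Delta$ be its contribution to $J$, and let $\bar c$ be the conditional expected average of $c(S_j,x_j)$ over the block. The proof of Lemma 3.3 applies with $|\lambda|^\kappa$ in place of $|\lambda|$. It gives $\mathbb P[|\Delta|\ge b]=O(d/b^\kappa)$ and

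$$\big|\mathbb E_te^{i\lambda\Delta}-1+d\,\bar c\,\Psi(\lambda)\big|\le d|\lambda|^\kappa\,\omega(d|\lambda|^\kappa).$$

With $V(r)=\mathbb P[W>r]$, Lemma 5.2 gives $\partial_\tau V(u\tau^{-1/\kappa})=\tau^{-1}(c^*A)(u\tau^{-1/\kappa})$. The proof of Lemma 3.4, with (5.2) controlling the error, now yields

$$\mathbb E_tV(r_{t+n})-V(r_t)=\frac d{\tau_t}A(r_t)\big[\bar c-c^*(r_t)\big]+o(d), \tag{5.4}$$

uniformly while $\tau_{t+n}$ is bounded away from zero.

Let $v$ solve the optimality equation for $\mu$, and define the gaps

$$D(s,x)=g^*+v(s)-\mu(s,x)-\mathbb E[v(S_{t+1})\mid S_t=s,\,x_t=x]\ge0.$$

Every state has an action with zero gap, and $\mathcal N^*=\{\nu\in\mathcal N:\sum\nu D=0\}$. The terms involving $v$ sum to a martingale with bounded increments plus $O(1)$. Uniformly over policies, therefore,

$$\sum_{t<T}(C_t-g^*)=T^{1/\kappa}J-\sum_{t<T}D(S_t,x_t)+O_{\mathbb P}(\sqrt T). \tag{5.5}$$

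If $\kappa>1$, choose $1/\kappa<a<a'<1$ and $n=\lceil T^{a'}\rceil$. If $\kappa<1$, take $v=0$ and $n=\lceil\sqrt T\rceil$. All gaps then vanish, and the remarks about them below are unnecessary.

*Upper bound.* The variables $J$ are tight uniformly over policies. By (5.5), the probability that the total gap exceeds $T^a$ while the total reward exceeds $g^*T+yT^{1/\kappa}$ tends to zero. At a cost of $o(1)$, we may therefore make the policy switch to zero-gap actions as soon as its total gap exceeds $T^a$.

The gap in any block is then $o(n)$. The conditional expected state-action frequencies of the block also satisfy the balance equations up to $O(1/n)$. By compactness, they lie within $o(1)$ of $\mathcal N^*$, so $c_--o(1)\le\bar c\le c_++o(1)$. The right side of (5.4) is thus at most $o(d)$. Summing and repeating Step 2 of Theorem 3.2 gives (3.3) for $J$. By (5.5) and $D\ge0$, it holds for $T^{-1/\kappa}\sum_{t<T}(C_t-g^*)$ as well.

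*Lower bound.* The values $c_\pm$ are attained at vertices of $\mathcal N^*$. Following the corresponding stationary policy with one recurrent class for a block gives $\bar c=c_\pm+O(1/n)$ and an expected total gap of $O(1)$. Use the policy for $c^*(r_t)$ in the block starting at $t$.

The right side of (5.4) is then $o(d)$, which gives (3.4) for $J$. The expected total gap is $O(T/n)=o(T^{1/\kappa})$, so (5.5) transfers this bound to the total reward.

If $c_-=0$, add independent copies of $\delta^{1/\kappa}Z$ to the rewards and let $\delta\downarrow0$, as in Step 3. This replaces $c_\pm$ by $c_\pm+\delta$, and the corresponding series converges to $W$ almost surely. Finally, $W$ has the same support as $h(Z)$, which is $\mathbb R$, a half-line, or $\{0\}$. Hence (2.3) holds, and Step 4 completes the proof. □

## 6. Conclusion.

For finite communicating processes whose rewards have sample averages that converge in distribution, long-run quantile optimization reduces to a one-parameter family of ordinary average-reward problems. Their gains form the best quantile curve available to stationary policies. The Markov–Krein transform of that curve is the best available to any policy, and it is approached by adjusting the level to the reward rate still required. This supports the use of one-period quantiles proposed in [10] and replaces a fixed risk appetite by an explicit feedback rule.

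We have not obtained a rate of convergence. Our formulas also do not cover gains that depend on the initial state, asymmetric tails of index one, or actions that change the skewness of the tails.

## REFERENCES

[1] Bayraktar, E., Munk, A. 2016. An α-stable limit theorem under sublinear expectation. *Bernoulli.* **22**(4) 2548-2578.

[2] Bertoin, J. 2000. The convex minorant of the Cauchy process. *Electronic Communications in Probability.* **5** 51-55.

[3] Cifarelli, D.M., Regazzini, E. 1990. Distribution functions of means of a Dirichlet process. *Annals of Statistics.* **18**(1) 429-442.

[4] Filar, J.A., Krass, D., Ross, K.W. 1995. Percentile performance criteria for limiting average Markov decision processes. *IEEE Transactions on Automatic Control.* **40**(1) 2-10.

[5] Hau, J.L., Delage, E., Derman, E., Ghavamzadeh, M., Petrik, M. 2024. Q-learning for quantile MDPs: A decomposition, performance, and convergence analysis. arXiv:2410.24128.

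[6] Hu, M., Jiang, L., Liang, G., Peng, S. 2022. A universal robust limit theorem for nonlinear Lévy processes under sublinear expectation. arXiv:2205.00203.

[7] Jiang, L., Liang, G. 2024. A robust α-stable central limit theorem under sublinear expectation without integrability condition. *Journal of Theoretical Probability.* **37**.

[8] Kemperman, J.H.B. 1974. The oscillating random walk. *Stochastic Processes and their Applications.* **2**(1) 1-29.

[9] Kerov, S. 1998. Interlacing measures. *American Mathematical Society Translations, Series 2.* **181** 35-83.

[10] Kim, J.H., Powell, W.B. Quantile optimization for heavy-tailed distributions using asymmetric signum functions. Manuscript, Princeton University.

[11] Kim, J.H., Powell, W.B. 2011. An hour-ahead prediction model for heavy-tailed spot prices. *Energy Economics.* **33**(6) 1252-1266.

[12] Li, X., Zhong, H., Brandeau, M.L. 2022. Quantile Markov decision processes. *Operations Research.* **70**(3) 1428-1447.

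[13] McNamara, J.M. 1983. Optimal control of the diffusion coefficient of a simple diffusion process. *Mathematics of Operations Research.* **8**(3) 373-380.

[14] Pitman, J., Uribe Bravo, G. 2012. The convex minorant of a Lévy process. *Annals of Probability.* **40**(4) 1636-1674.

[15] Puterman, M.L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* John Wiley and Sons, New York.

[16] Roy, A.D. 1952. Safety first and the holding of assets. *Econometrica.* **20**(3) 431-449.

[17] Sato, K. 1999. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, Cambridge.

[18] Sethuraman, J. 1994. A constructive definition of Dirichlet priors. *Statistica Sinica.* **4**(2) 639-650.
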